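# A Short Error Analysis for Learning Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained error analysis for the gradient learning algorithm of Mukherjee and Zhou (2006). It uses one optimality condition, one concentration bound and two elementary integral estimates. Their main theorem needs a correction: as printed its exponent has the wrong sign, and with the intended sign it is false, as we show by an example. We prove the intended rate, under the original hypotheses and with the original dependence on the confidence, in two corrected forms. With the original parameters it holds in the norm associated with their integral operator. In the original norm it holds once the regularization parameter is squared. If the density is bounded below, neither change is needed.

**Keywords:** learning gradients, Tikhonov regularization, reproducing kernel Hilbert space, learning rates

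## 1. Introduction

When a response depends on many variables, the gradient of the regression function shows which variables matter and which act together. Mukherjee and Zhou (2006) proposed estimating this gradient directly, by fitting first order differences of the data in a reproducing kernel Hilbert space. Their main theoretical result is a rate of convergence, derived from a perturbation analysis of integral operators. In this paper we read the rate off the optimality condition of the algorithm.

We begin with the notation and the algorithm, and then explain in which sense the rate is valid.

### 1.1 Regression and Kernels

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a probability distribution on $Z=X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$.

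Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}>0$. For $\vec f\in\mathcal H_K^n$, $x\in X$ and $v\in\mathbb R^n$, the reproducing property gives
$$\langle \vec f,vK_x\rangle_K=\vec f(x)\cdot v,\qquad |\vec f(x)|\le\kappa\|\vec f\|_K. \tag{1}$$

A function on a compact set is called $C^k$ if it is the restriction of a $C^k$ function on the ambient Euclidean space. The condition $\nabla f_\rho\in\mathcal H_K^n$ means that $f_\rho$ is $C^1$ and that its gradient on $X$ lies in $\mathcal H_K^n$.

### 1.2 Learning the Gradient

For $s>0$ put $w(v)=s^{-n-2}e^{-|v|^2/(2s^2)}$.

**Definition 1** (Mukherjee and Zhou, 2006) *For $\lambda,s>0$, the gradient estimate is*
$$\vec f_{\mathbf z,\lambda}=\arg\min_{\vec f\in\mathcal H_K^n}\Big\{\frac1{m^2}\sum_{i,j=1}^m w(x_j-x_i)\big(y_i-y_j+\vec f(x_i)\cdot(x_j-x_i)\big)^2+\lambda\|\vec f\|_K^2\Big\}. \tag{2}$$

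Let $d_X(x)=\inf_{u\notin X}|u-x|$. The marginal is assumed to have a density $p$ such that, for some $\tau,c_\rho>0$,
$$\rho_X\{x:d_X(x)\le r\}\le c_\rho^2r^{4\tau},\qquad\forall r>0, \tag{3}$$
$$p(x)\le c_\rho,\quad |p(x)-p(u)|\le c_\rho|x-u|^\tau,\qquad\forall x,u\in X. \tag{4}$$
Throughout we set
$$s=(\kappa c_\rho)^{2/\tau}m^{-\frac1{n+2+3\tau}},\qquad \gamma=\frac{\tau}{2(n+2+3\tau)}, \tag{5}$$
and we use two norms,
$$\|\vec f\|_\rho^2=\int_X|\vec f(x)|^2p(x)\,dx,\qquad \|\vec f\|_*^2=\int_X|\vec f(x)|^2p(x)^2\,dx.$$

Proposition 9 of Mukherjee and Zhou (2006) assumes (3) and (4) with $\tau\le2/3$, $K\in C^3$ and $\nabla f_\rho\in\mathcal H_K^n$, and takes $\lambda=m^{-2\gamma}$. Its intended conclusion is that for all $m\ge1$ and $0<\delta<1$, with confidence $1-\delta$,
$$\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_\rho\le C\log(2/\delta)\,m^{-\gamma}. \tag{6}$$

**Remark 2** *The printed bound has $(1/m)^{-\gamma}$ in place of $m^{-\gamma}$, an evident misprint. There is also a substantive error. The operator in their equation (37) is $L_K\vec f=V_\rho^{-1}\int_XK_x\vec f(x)p(x)\,d\rho_X(x)$, where $V_\rho=\int_Xp^2dx$. Hence, for $\vec f\in\mathcal H_K^n$,*
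$$\|L_K^{1/2}\vec f\|_K^2=\langle L_K\vec f,\vec f\rangle_K=V_\rho^{-1}\|\vec f\|_*^2 .$$
*Before their Theorem 17 this quantity is identified with $\|\vec f\|_\rho^2$. The norm that their argument controls is therefore $\|\cdot\|_*$, which need not be equivalent to $\|\cdot\|_\rho$ when $p$ vanishes somewhere. Proposition 10 below shows that (6) with $\lambda=m^{-2\gamma}$ is false in general. Corollary 6 gives the corrected statements.*

**Remark 3** *The closest earlier arguments are those of Mukherjee et al. (2010), on manifolds, and Ye and Xie (2012), for a sparse penalty; see also Mukherjee and Wu (2006). They bound the $L^2$ error by the excess risk, and Lemma 9 is a version of this idea. The scaling $\lambda\approx s^{2\tau}$ in part 2 of Corollary 6 also appears, in another normalization, in Mukherjee et al. (2010). With a boundary condition linear in $r$, the exponents in the first two papers are $\tau/(2(2n+4+5\tau))$ and $\tau/(4(n+2+2\tau))$ respectively, both smaller than $\gamma$. Other analyses treat multi-task kernels (Ying and Campbell, 2008), early stopping (Guo, 2010) and capacity dependent bounds (Lv, 2015).*

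**Remark 4** *The idea of applying a Hilbert space martingale inequality to the double sum comes from Mukherjee and Zhou (2006), who use Pinelis (1994). We use instead the moment inequality of Rio (2009), in the Hilbert space form of Dedecker and Merlevède (2015). For the general theory of such localized sums, see Giné and Mason (2007).*

### 1.3 Overview

Section 2 contains the theorem and its proof. Section 3, which is independent of that proof, gives the counterexample. Section 4 compares the argument with the original one. The only outside result we use is stated and proved in Appendix A.

## 2. Error Analysis

We prove one bound that covers a range of regularization parameters.

**Theorem 5** *Assume (3) and (4) with $0<\tau\le1$, $K\in C^2$ and $\nabla f_\rho\in\mathcal H_K^n$. Let $s$ and $\gamma$ be given by (5). There is a constant $C$ such that for all $m\ge1$, $m^{-4\gamma}\le\lambda\le1$ and $0<\delta<1$, with confidence $1-\delta$,*
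$$\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_*\le C\log(2/\delta)\,\lambda^{1/2}\quad\text{and}\quad\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_\rho\le C\log(2/\delta)\,\lambda^{1/4}. \tag{7}$$

Substituting two values of $\lambda$, and noting that $(\inf_Xp)\|\vec f\|_\rho^2\le\|\vec f\|_*^2$, we obtain the following.

**Corollary 6** *Under the assumptions of Theorem 5:*

1. *For the original choice $\lambda=m^{-2\gamma}$, the bound (6) holds in the norm $\|\cdot\|_*$, and it holds as written if $\inf_Xp>0$. In the norm $\|\cdot\|_\rho$ it always holds with $m^{-\gamma/2}$ in place of $m^{-\gamma}$, which implies the printed inequality.*
2. *For $\lambda=m^{-4\gamma}$, the bound (6) holds as written, with no further assumption.*

The proof compares $\vec f_{\mathbf z,\lambda}$ directly with $\nabla f_\rho$. The optimality condition bounds an empirical quadratic form in their difference by a noise term and a Taylor remainder. Concentration replaces this form by its mean, and the mean controls $\|\cdot\|_*^2$.

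We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $X,M,\rho,K,c_\rho,\tau$. Put $t=\log(2/\delta)\ge\log2$. By (5), $s\lesssim1$ and $1/m$ is a constant multiple of $s^{n+2+3\tau}$. Since $\tau\le1\le n$ and $\lambda\ge m^{-4\gamma}$,
$$s^{2\tau}\lesssim\lambda,\qquad \frac1{\sqrt m}\lesssim s^{1+2\tau}\lesssim s\lambda,\qquad \frac1{ms^n}\lesssim s^{1+4\tau}\lesssim s\lambda^2. \tag{8}$$

For a function $F$ of two points $z=(x,y)$ and $z'=(u,y')$, denote
$$P_{\mathbf z}F=\frac1{m^2}\sum_{i,j=1}^mF(z_i,z_j),\qquad PF=\int_Z\int_ZF\,d\rho(z)\,d\rho(z').$$
With $\vec g=\nabla f_\rho$, the functions we need are $w=w(u-x)$, $\psi=(u-x)K_x\in\mathcal H_K^n$, and
$$R=f_\rho(u)-f_\rho(x)-\vec g(x)\cdot(u-x),\qquad \eta=(y'-f_\rho(u))-(y-f_\rho(x)).$$
By (1), the objective in (2) is
$$P_{\mathbf z}\big[w\,(\langle\vec f-\vec g,\psi\rangle_K-R-\eta)^2\big]+\lambda\|\vec f\|_K^2. \tag{9}$$
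The associated quadratic forms are $Q_{\mathbf z}(\vec f)=P_{\mathbf z}[w\langle\vec f,\psi\rangle_K^2]$ and $Q(\vec f)=P[w\langle\vec f,\psi\rangle_K^2]$.

### 2.1 Sample Error

The influence of one sample point on a localized double sum is bounded by a weighted count of its neighbors. Let $G(v)=e^{-|v|^2/(4s^2)}$.

**Lemma 7** *Let $F$ be a measurable function from $Z\times Z$ to a separable Hilbert space, with $F(z,z)=0$ and $\|F(z,z')\|\le s^{-n}G(u-x)$. With confidence $1-\delta$,*
$$\|P_{\mathbf z}F-PF\|\lesssim\sqrt{\frac tm}+\frac t{ms^n}.$$

**Proof** Let $q=3t>2$ and $\|U\|_q=(E\|U\|^q)^{1/q}$. By (4), $\int_XG(u-x)\,d\rho_X(u)\le bs^n$ with $b=c_\rho(4\pi)^{n/2}$.

Put $N_i=\sum_{j\ne i}G(x_j-x_i)$. Given $x_i$, the summands are independent and lie in $[0,1]$, where $e^a\le1+2a$. Thus $E\exp(N_i-2bms^n)\le1$. Since $\max\{a,0\}^q\le q^qe^a$ for all real $a$, and also $N_i\le m$,
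$$\|N_i\|_q\le2bms^n+\min\{q,m\}\le2bms^n+\sqrt{qm}.$$

Let $D_i=E(P_{\mathbf z}F\mid z_1,\dots,z_i)-E(P_{\mathbf z}F\mid z_1,\dots,z_{i-1})$. Only the terms of $P_{\mathbf z}F$ involving $z_i$ contribute to $D_i$, and their sum has norm at most $2N_i/(m^2s^n)$. By Jensen's inequality, $\|D_i\|_q\le4\|N_i\|_q/(m^2s^n)$. The martingale inequality $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$ of Appendix A gives
$$\|P_{\mathbf z}F-EP_{\mathbf z}F\|_q\le8b\sqrt{\frac qm}+\frac{4q}{ms^n}.$$
By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-q}\le\delta$. Finally, $\|EP_{\mathbf z}F-PF\|=\|PF\|/m\le b/m$. ■

### 2.2 Approximation Error

Two deterministic estimates are needed. The first concerns the Taylor remainder.

**Lemma 8** *We have $|R|\lesssim|u-x|$ and $P[wR^2]\lesssim s^{2\tau}$.*

**Proof** The first bound holds because $f_\rho$ is $C^1$. Next,
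$$\|K_x-K_u\|_K^2=K(x,x)-K(x,u)-K(u,x)+K(u,u)\lesssim|u-x|^2,$$
as this is a mixed second difference of a $C^2$ function. By (1), $\vec g$ is therefore Lipschitz on $X$.

Put $v=u-x$. If $d_X(x)>|v|$, the segment from $x$ to $u$ lies in $X$, so $|R|\lesssim|v|^2$. For fixed $v$, the remaining points $x$ have measure at most $c_\rho^2|v|^{4\tau}$ by (3). Using $p(u)\le c_\rho$, we get
$$P[wR^2]\lesssim\int_{\mathbb R^n}w(v)\big(|v|^4+|v|^{2+4\tau}\big)dv\lesssim s^2+s^{4\tau}\lesssim s^{2\tau}.\qquad■$$

Smoothness of $K$ and $f_\rho$ is used only in this lemma. The lemma is immediate under the bound $|R|\lesssim|u-x|^2$, which is the form in which smoothness enters the original proof.

The second estimate shows that $Q$ controls the weighted norm.

**Lemma 9** *For every $\vec f\in\mathcal H_K^n$, we have $\|\vec f\|_*^2\lesssim Q(\vec f)+s^{2\tau}\|\vec f\|_K^2$.*

**Proof** Suppose $d_X(x)>s$, so that the ball $|u-x|\le s$ lies in $X$. By scaling and rotation,
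$$\int_{|u-x|\le s}w(u-x)\big(\vec f(x)\cdot(u-x)\big)^2du=a_n|\vec f(x)|^2,$$
where $a_n>0$ depends only on $n$. On this ball (4) gives
$$p(x)^2-c_\rho^2s^{2\tau}\le p(x)^2-(p(x)-p(u))^2\le2p(x)p(u).$$
Multiplying by the integrand above and integrating in $u$ and $x$, we find
$$\int_{d_X(x)>s}|\vec f(x)|^2p(x)^2dx\le\frac2{a_n}Q(\vec f)+c_\rho^2s^{2\tau}\int_X|\vec f(x)|^2dx.$$
By (3) and (4), the set $d_X(x)\le s$ contributes at most $c_\rho^3s^{4\tau}\sup_X|\vec f|^2$ to $\|\vec f\|_*^2$. Now apply (1). ■

### 2.3 The Learning Rate

**Proof of Theorem 5.** Consider
$$F=\big(w\,\psi\otimes\psi,\ wR^2,\ s\,w\,\eta\,\psi\big),$$
with values in the direct sum of the Hilbert–Schmidt operators on $\mathcal H_K^n$, the real line, and $\mathcal H_K^n$. It vanishes when $z=z'$. Since $\eta$ is bounded and $\|\psi\|_K,|R|\lesssim|u-x|$, we have, with $r=|u-x|/s$,
$$\|F\|\lesssim s^{-n}(r^2+r)e^{-r^2/2}\lesssim s^{-n}G(u-x).$$

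Set $\theta=\max\{\sqrt t,\lambda t\}$, so that $1\lesssim\theta\lesssim t$. By Lemma 7 and (8), $\|P_{\mathbf z}F-PF\|\lesssim s\lambda\theta$ with confidence $1-\delta$. We work on this event. Let $\xi=P_{\mathbf z}[w\eta\psi]$. Note that $P[w\eta\psi]=0$, because $\eta$ has mean zero given $x$ and $u$. Together with Lemma 8, the three components of $F$ give
$$|Q(\vec f)-Q_{\mathbf z}(\vec f)|\lesssim\lambda\theta\|\vec f\|_K^2\ \ \text{for all }\vec f,\qquad P_{\mathbf z}[wR^2]\lesssim\lambda\theta,\qquad\|\xi\|_K\lesssim\lambda\theta. \tag{10}$$

Let $\vec h=\vec f_{\mathbf z,\lambda}-\vec g$. At the minimizer, the derivative of (9) in the direction $\vec h$ is zero:
$$Q_{\mathbf z}(\vec h)+\lambda\|\vec h\|_K^2=P_{\mathbf z}\big[wR\langle\vec h,\psi\rangle_K\big]+\langle\xi-\lambda\vec g,\vec h\rangle_K.$$
Applying $2ab\le a^2+b^2$ to both terms on the right, and then (10), yields
$$Q_{\mathbf z}(\vec h)+\lambda\|\vec h\|_K^2\le P_{\mathbf z}[wR^2]+\frac1\lambda\|\xi-\lambda\vec g\|_K^2\lesssim\lambda\theta^2. \tag{11}$$
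In particular, $\|\vec h\|_K\lesssim\theta$.

If $\theta=\lambda t$, then already $\|\vec h\|_*\lesssim\|\vec h\|_K\lesssim\lambda t\le\lambda^{1/2}t$. If $\theta=\sqrt t$, then Lemma 9 with (8), (10) and (11) gives
$$\|\vec h\|_*^2\lesssim Q_{\mathbf z}(\vec h)+\lambda\theta\|\vec h\|_K^2\lesssim\lambda\theta^3\lesssim\lambda t^2.$$
This is the first bound in (7). The second follows from the Cauchy–Schwarz inequality:
$$\|\vec h\|_\rho^2\le\|\vec h\|_*\Big(\int_X|\vec h|^2dx\Big)^{1/2}\lesssim\|\vec h\|_*\|\vec h\|_K\lesssim\lambda^{1/2}t^2.\qquad■$$

## 3. A Counterexample

The data term in (2) is a sum over nearby pairs, so its strength near $x$ is of order $p(x)^2$. Where $p^2<\lambda$, the penalty dominates. The following example uses this to show that the exponent $1/4$ in (7) cannot be increased.

**Proposition 10** *Let $0<\tau\le1$ and let $N\ge3$ be an integer. There are a $C^3$ kernel on $X=[0,1]$, a distribution $\rho$ satisfying the assumptions of Theorem 5, and constants $c,C>0$ such that for all $m\ge1$ and $m^{-4\gamma}\le\lambda\le1$, with probability at least $1-C\lambda^{1/N}$,*
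$$\|\vec f_{\mathbf z,\lambda}-\nabla f_\rho\|_\rho\ge c\,\lambda^{\frac14+\frac7{4N}}.$$

For $N=8$ and $\lambda=m^{-2\gamma}$, the error is thus at least $c\,m^{-15\gamma/16}$ with probability tending to one. This contradicts (6) at $\delta=1/2$, whatever the constant.

**Proof** Let $p(x)$ be proportional to $x^N(1-x)^N$. It is Lipschitz and $N+1\ge4\tau$, so (3) and (4) hold for large $c_\rho$.

Fix a nonzero smooth function $\phi$ with compact support in $(1,2)$. For $r\in\{1/2,1/4,1/8,\dots\}$ let $\phi_r(x)=r^2\phi(x/r)$, and define
$$K(x,u)=\sum_r\phi_r(x)\phi_r(u),\qquad g=\sum_rr\,\phi_r,\qquad y=f_\rho(x)=\int_0^xg(u)\,du.$$
The derivatives of $\phi_r(x)\phi_r(u)$ of order at most three are uniformly $O(r)$, so $K$ is $C^3$. The $\phi_r$ have disjoint supports and therefore form an orthonormal basis of $\mathcal H_K$. In particular, $\nabla f_\rho=g\in\mathcal H_K$.

Write $\vec f_{\mathbf z,\lambda}=\sum_rb_r\phi_r$. Because the supports are disjoint, differentiating (2) with respect to $b_r$ gives
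$$\big(\lambda+Q_{\mathbf z}(\phi_r)\big)b_r=P_{\mathbf z}\big[w\,(f_\rho(u)-f_\rho(x))(u-x)\phi_r(x)\big].$$
For $x\in(r,2r)$ we have $p(x)\lesssim r^N$ and $p(u)\lesssim r^N+|u-x|^N$. Since $f_\rho$ is Lipschitz and $\int|\phi_r|\,dx\lesssim r^3$,
$$E|b_r|\lesssim\frac{r^{N+3}}\lambda\int_{\mathbb R}w(v)v^2\big(r^N+|v|^N\big)dv\lesssim\frac{r^{N+3}(r^N+s^N)}\lambda.$$

Choose $r$ with $r<\lambda^{1/(2N)}\le2r$. Then $r^N\le\sqrt\lambda$, and $s^N\lesssim s^\tau\lesssim\sqrt\lambda$ by (8). Hence $E|b_r|\lesssim r^3$, and Markov's inequality gives $\operatorname{Prob}\{|b_r|>r/2\}\lesssim r^2\le\lambda^{1/N}$. Outside this event,
$$\|\vec f_{\mathbf z,\lambda}-g\|_\rho^2\ge\frac{r^2}4\int_0^1\phi_r^2\,p\,dx\gtrsim r^{N+7}\gtrsim\lambda^{\frac12+\frac7{2N}},$$
where we used $p\gtrsim r^N$ on the support of $\phi_r$. ■

## 4. Discussion

The rate $m^{-\gamma}$ follows from inequality (11) and three short lemmas. We end with three comments.

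1. **Comparison with the original proof.** That proof passes through a representer theorem, a sampling operator and a population minimizer. It then needs an operator norm limit as $s\to0$, a perturbation bound for resolvents, fractional powers of $L_K$, and an embedding theorem for $\mathcal H_K$. None of these is used here. The main saving is that a lower bound on $Q$ suffices, and positivity lets us obtain one from a single ball.

2. **Strength of the result.** The hypotheses are slightly weaker than the original ones, with $C^2$ in place of $C^3$ and $\tau\le1$ in place of $\tau\le2/3$. The exponent $\gamma$, the factor $\log(2/\delta)$, and the ranges of $m$ and $\delta$ are unchanged. At this rate one may keep either the original $\lambda$ or the original norm. By Proposition 10, one cannot in general keep both.

3. **Optimality.** Proposition 10 concerns the dependence on $\lambda$ over the whole class of admissible kernels and densities. We make no claim that $m^{-\gamma}$ is the best rate for other choices of $s$ and $\lambda$, or for particular kernels.

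## Appendix A

The following inequality is due to Rio (2009) for real variables. The Hilbert space version is Theorem 2.2 with Lemma 1.1 of Dedecker and Merlevède (2015). We include the standard second derivative argument (compare Pinelis, 1994).

**Theorem 11** *If $D_1,\dots,D_m$ are bounded martingale differences in a separable Hilbert space and $q\ge2$, then $\|\sum_iD_i\|_q^2\le(q-1)\sum_i\|D_i\|_q^2$.*

**Proof** Fix $i$ and $\alpha>0$. Put $S=\sum_{j<i}D_j$, $A(r)=\alpha+\|S+rD_i\|^2$ and $\Phi(r)=E\,A(r)^{q/2}$. The martingale property gives $\Phi'(0)=0$. Differentiation and Hölder's inequality give
$$\Phi''\le q(q-1)E\big(A^{q/2-1}\|D_i\|^2\big)\le q(q-1)\Phi^{1-2/q}\|D_i\|_q^2.$$
Since $2/q\le1$, it follows that $(\Phi^{2/q})''\le\frac2q\Phi^{2/q-1}\Phi''\le2(q-1)\|D_i\|_q^2$. Apply Taylor's formula on $[0,1]$ and let $\alpha\to0$ to obtain $\|S+D_i\|_q^2\le\|S\|_q^2+(q-1)\|D_i\|_q^2$. Now sum over $i$. ■
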